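\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\DP}{\mathcal{D}\Phi}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\tw}{\tilde{w}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{Nonlinear Convex Optimization: One Short Proof for the Relaxed Proximal Point Algorithm and the Prediction Correction Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convex problems with nonlinear inequality constraints can be solved by a relaxed proximal point algorithm (PPA) or by a prediction correction (PC) method, with matrices that follow the Jacobian of the constraints. Wang and Gong proved an ergodic bound for each method. We give one short proof of both bounds, with the same constants and under weaker hypotheses. The proof adds the optimality conditions of the two subproblems, expands one square, and sums. It bounds the Lagrangian gap, which dominates the error measure used before. The original parameter schedule makes the constant in these bounds grow with the number $t$ of iterations. As a separate complement, we show that large fixed parameters give an $O(1/t)$ rate and convergent iterates, for the relaxed PPA and for the PC method with the upper triangular correction.
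\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

The proximal point algorithm (PPA) of Martinet \cite{Ma} and Rockafellar \cite{Ro} underlies many primal-dual methods for the linearly constrained problem
\begin{equation}
\min\{f(x)\mid Ax\le b,\ x\in\X\}.\label{linear}
\end{equation}
He and Yuan \cite{HY1} recognized the method of Chambolle and Pock \cite{CP1} as a PPA with a customized symmetric matrix, which allows its step to be relaxed. When the matrix is not symmetric, the proximal point serves as a prediction and is followed by a correction. The usual analysis of such prediction correction (PC) methods goes back to \cite{HY2}, and Zhang, Xia and Li \cite{ZXL} carry it out for varying matrices. It rewrites the problem as a monotone variational inequality, splits an inner product into four squared distances, and evaluates two of these by a second expansion. Shorter arguments exist for fixed matrices. Chambolle and Pock \cite{CP2} estimate the Lagrangian gap directly when the coupling is bilinear, and Xue \cite{Xue} condenses the contraction argument for a fixed corrective matrix. The shortest proof known to us is the four-line proof of Lu and Yang \cite{LY}, for a fixed symmetric matrix with neither relaxation nor correction.

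This paper concerns the nonlinear problem
\begin{equation}
\min\{f(x)\mid \phi_i(x)\le0,\ i=1,\dots,m,\ x\in\X\}.\label{problem}
\end{equation}
Here $\X\subset\R^n$ is nonempty, closed and convex, the functions $f,\phi_i:\R^n\to\R$ are convex, and each $\phi_i$ is of class $C^1$. Let $\Phi=(\phi_1,\dots,\phi_m)^T$, let $\DP$ be its Jacobian, and put
\[
\Lag(x,\lambda)=f(x)+\lambda^T\Phi(x),\quad w=(x,\lambda),\quad \Omega=\X\times\R^m_+,\quad
\Gamma(w)=\begin{pmatrix}\DP(x)^T\lambda\\-\Phi(x)\end{pmatrix}.
\]
Wang and Gong \cite{WG} extended both methods to (\ref{problem}). Their main result \cite[Theorems 2 and 5]{WG} assumes that the matrices $\Sigma_k$ defining the norms do not increase. It states that the mean $\tw_t=(\tx_t,\tl_t)$ of the first $t+1$ predictions satisfies
\begin{equation}
f(\tx_t)-f(x)+(\tw_t-w)^T\Gamma(w)\le\frac{\norm{w-w^0}_{\Sigma_0}^2}{2\beta(t+1)},\quad\forall\,w\in\Omega,\label{target}
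\end{equation}
where $\beta$ is the relaxation or correction step size. They prove that $\Gamma$ is monotone and then follow the usual route, once for each method. The later paper \cite{Wang} takes the same route.

We prove (\ref{target}) for both methods at once. The proof needs no variational inequality for (\ref{problem}), no monotonicity lemma and no four-point identity. From \cite{CP2,LY} we take the idea of working with the Lagrangian gap. We combine it with the expansion of $\norm{w^{k+1}-w}^2$ familiar from the subgradient method. This expansion already appears in \cite[Theorem 1 and Section 4.3]{WG}, but only with $w$ a solution. For arbitrary $w$ it gives the contraction and the rate together. In the special case treated in \cite{LY} our argument is essentially theirs. The gain is that relaxation, nonsymmetric correction and varying matrices require no further identity.

Section \ref{sec2} records two elementary facts, and Section \ref{sec3} proves (\ref{target}). Section \ref{sec4} discusses the choice of parameters and is not used in that proof. Section \ref{sec5} concludes.

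\section{Preliminaries}\label{sec2}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{v}_H^2=v^THv$ for any symmetric $H$. The componentwise positive and negative parts of $v$ are $v_+$ and $v_-$, so that $v=v_+-v_-$.

\subsection{Optimality Condition}
The following fact is standard. Note that $h$ need not be convex.

\begin{lemma}\label{lem1}
If $h$ is differentiable and $\tx$ minimizes $f+h$ over $\X$, then $f(\tx)-f(x)\le(x-\tx)^T\nabla h(\tx)$ for all $x\in\X$.
\end{lemma}
\begin{proof}
For $\alpha\in(0,1]$, minimality and the convexity of $f$ give $0\le\alpha[f(x)-f(\tx)]+h(\tx+\alpha(x-\tx))-h(\tx)$. Divide by $\alpha$ and let $\alpha\to0$.
\end{proof}

\subsection{Lagrangian Gap for (\ref{problem})}
For $u=(y,\mu)$ and $w=(x,\lambda)$, define the gap and the tangent error by
\[
\Delta(u,w)=\Lag(y,\lambda)-\Lag(x,\mu),\qquad B(y,x)=\Phi(y)-\Phi(x)-\DP(x)(y-x).
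\]
Convexity gives $B\ge0$ componentwise. For $w\in\Omega$ the function $\Delta(\cdot,w)$ is convex, and the definitions give
\begin{equation}
f(y)-f(x)+(u-w)^T\Gamma(w)=\Delta(u,w)-\lambda^TB(y,x)\le\Delta(u,w).\label{dominate}
\end{equation}
A point $w^*\in\Omega$ is a saddle point of $\Lag$ exactly when $\Delta(w,w^*)=-\Delta(w^*,w)\ge0$ for all $w\in\Omega$.

\section{Relaxed Proximal Point Algorithm and Prediction Correction Method}\label{sec3}

In this section we write the two methods of \cite{WG} as one iteration and analyze it.

\subsection{From the Primal-Dual Method to a Common Iteration}
Fix $\theta\in\{0,1\}$ and $\beta>0$. Given $w^k=(x^k,\lambda^k)$, parameters $r_k,s_k>0$ and a corrective matrix $M_k$, the iteration is
\begin{align}
\tx^k&\in\arg\min\{\Lag(x,\lambda^k)+\tfrac{r_k}{2}\norm{x-x^k}^2\mid x\in\X\},\label{xstep}\\
\tl^k&=\big(\lambda^k+\tfrac1{s_k}[\Phi(\tx^k)+\theta J_k(\tx^k-x^k)]\big)_+,\label{lstep}\\
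w^{k+1}&=w^k-\beta M_kd^k,\label{cstep}
\end{align}
where $J_k=\DP(\tx^k)$, $\tw^k=(\tx^k,\tl^k)\in\Omega$ and $d^k=w^k-\tw^k$. As in \cite{WG}, we suppose that the minimum in (\ref{xstep}) is attained and that there is a symmetric matrix $\Sigma_k$ with
\begin{equation}
\Sigma_kM_k=Q_k:=\begin{pmatrix}r_kI&-J_k^T\\-\theta J_k&s_kI\end{pmatrix},
\quad\text{and we put}\quad G_k=Q_k^T+Q_k-\beta M_k^T\Sigma_kM_k.\label{matrices}
\end{equation}
The \emph{relaxed PPA} with factor $\gamma$ is the case $\theta=1$, $M_k=I$, $\beta=\gamma$. Then $\Sigma_k=Q_k$ and $G_k=(2-\gamma)\Sigma_k$. The \emph{PC method} is the case $\theta=0$.

\subsection{Convergence Analysis for Both Methods}

\begin{lemma}\label{lem2}
For every $w\in\Omega$,
\begin{align}
\Delta(\tw^k,w)+(\tl^k)^TB(x,\tx^k)&\le(\tw^k-w)^TQ_kd^k\label{predict}\\
&=\frac1{2\beta}\Big(\norm{w^k-w}_{\Sigma_k}^2-\norm{w^{k+1}-w}_{\Sigma_k}^2-\beta\norm{d^k}_{G_k}^2\Big).\label{correct}
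\end{align}
\end{lemma}
\begin{proof}
Lemma \ref{lem1} for (\ref{xstep}) and the projection inequality for (\ref{lstep}) read
\begin{align*}
f(\tx^k)-f(x)+(\tl^k)^TJ_k(\tx^k-x)&\le(\tx^k-x)^T[r_k(x^k-\tx^k)-J_k^T(\lambda^k-\tl^k)],\\
(\lambda-\tl^k)^T\Phi(\tx^k)&\le(\tl^k-\lambda)^T[s_k(\lambda^k-\tl^k)-\theta J_k(x^k-\tx^k)].
\end{align*}
Their sum is (\ref{predict}). Next expand the square by (\ref{cstep}) and (\ref{matrices}), and insert $w^k-w=(\tw^k-w)+d^k$:
\begin{align*}
\norm{w^k-w}_{\Sigma_k}^2-\norm{w^{k+1}-w}_{\Sigma_k}^2
&=2\beta(w^k-w)^TQ_kd^k-\beta^2\norm{M_kd^k}_{\Sigma_k}^2\\
&=2\beta(\tw^k-w)^TQ_kd^k+\beta\norm{d^k}_{G_k}^2.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Sequence contraction]\label{thm1}
Every saddle point $w^*$ satisfies
\[
\norm{w^{k+1}-w^*}_{\Sigma_k}^2\le\norm{w^k-w^*}_{\Sigma_k}^2-\beta\norm{d^k}_{G_k}^2.
\]
\end{theorem}
\begin{proof}
For $w=w^*$, both terms on the left of (\ref{predict}) are nonnegative.
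\end{proof}

\begin{theorem}[Ergodic bound]\label{thm2}
Let $t\ge0$, and suppose that
\begin{equation}
\Sigma_0\succeq\Sigma_1\succeq\dots\succeq\Sigma_t\succeq0\quad\text{and}\quad G_0,\dots,G_t\succeq0.\label{condition}
\end{equation}
Then $\tw_t=(\tx_t,\tl_t)=\frac1{t+1}\sum_{k=0}^t\tw^k$ lies in $\Omega$, and
\[
f(\tx_t)-f(x)+(\tw_t-w)^T\Gamma(w)\le\Delta(\tw_t,w)\le\frac{\norm{w-w^0}_{\Sigma_0}^2}{2\beta(t+1)},\quad\forall\,w\in\Omega.
\]
\end{theorem}
\begin{proof}
The set $\Omega$ is convex, and the first inequality is (\ref{dominate}). Put $E_k=\norm{w^k-w}_{\Sigma_k}^2$ for $k\le t$, and $E_{t+1}=0$. Since $(\tl^k)^TB(x,\tx^k)\ge0$, Lemma \ref{lem2} and (\ref{condition}) give $2\beta\Delta(\tw^k,w)\le E_k-E_{k+1}$. By convexity,
\[
2\beta(t+1)\Delta(\tw_t,w)\le2\beta\sum_{k=0}^t\Delta(\tw^k,w)\le E_0.\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{thm2} contains Theorems 2 and 5 of \cite{WG}. Those theorems assume $\Sigma_k\succ0$, together with $\gamma\in(0,2)$ for the relaxed PPA and $G_k\succ0$ for the PC method. Their condition on the regularization factors is $\Sigma_{k-1}\succeq\Sigma_k$, where for the PC method $\Sigma_k=Q_kM_k^{-1}$, as in the proof given there. Hence (\ref{condition}) holds. We do not need the boundedness and Lipschitz assumptions of \cite{WG}, or the second derivatives used in its monotonicity lemma. Nor do we need $\lambda^k\ge0$, which the step (\ref{cstep}) can violate.
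\end{remark}

\begin{remark}\label{rem2}
Theorem \ref{thm1} gives the inequalities of \cite[Theorems 1 and 4]{WG}. Convergence of the iterates, also asserted in the first of these, needs more than $\Sigma_k\succ0$. Take $\X=\R$, $f(x)=|x|$, $\Phi\equiv-1$, $w^0=(2,0)$, $\gamma=1$ and $r_k=s_k=2^{k+1}$. Then $x^k=1+2^{-k}$, while the solution is $0$. Theorem \ref{thm3} and Remark \ref{rem3} give sufficient conditions.
\end{remark}

\section{Regularization Parameter Selection}\label{sec4}

We now check that (\ref{condition}) can be met, and then examine the resulting rate. Throughout, $\beta\in(0,2)$ and $r_k=s_k\ge1$.

\subsection{Corrective Matrices and Decreasing Parameters}
For the PC method, \cite{WG} proposes an upper and a lower triangular correction:
\begin{align}
M_k&=\begin{pmatrix}I&-J_k^T/r_k\\0&I\end{pmatrix},&\Sigma_k&=r_kI;\label{upper}\\
M_k&=\begin{pmatrix}I&0\\J_k/r_k&I\end{pmatrix},&\Sigma_k&=\begin{pmatrix}r_kI+J_k^TJ_k/r_k&-J_k^T\\-J_k&r_kI\end{pmatrix}.\label{lower}
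\end{align}
Suppose that $\norm{J_k}\le K$, as the hypotheses of \cite[Lemma 5]{WG} ensure. For both corrections and for the relaxed PPA we have $\norm{Q_k-r_kI}\le K$ and $\norm{M_k-I}\le K/r_k$. The formulas for $\Sigma_k$ and the identity $G_k=Q_k^T+Q_k-\beta M_k^TQ_k$ give
\begin{equation}
\norm{\Sigma_k-r_kI}\le\kappa,\qquad\norm{G_k-(2-\beta)r_kI}\le\kappa,\qquad\kappa=6K+2K^2.\label{perturb}
\end{equation}
Thus (\ref{condition}) holds, with every inequality strict, whenever $r_t>\max\{\kappa,\kappa/(2-\beta)\}$ and $r_{k-1}-r_k>2\kappa$ for $1\le k\le t$. This proves the existence statement of \cite[Lemma 5]{WG} for all three schemes, by a linear schedule of the kind used there.

\subsection{Fixed Parameters}
With a linear schedule, $r_0$ is of order $t$, so the right side of (\ref{target}) does not tend to zero. Fixed parameters avoid this. For the relaxed PPA, however, they satisfy (\ref{condition}) only when $J_k$ is constant, because $\Sigma_{k-1}-\Sigma_k$ then has zero diagonal.

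We handle this case by keeping the tangent error in (\ref{predict}) and replacing the varying norm by one potential. Potentials that contain the nonlinear coupling term are used for related methods by Valkonen \cite{Va} and by Hamedani and Aybat \cite{HA}. Ours has an additional term for the negative multipliers created by over-relaxation.

\begin{theorem}\label{thm3}
Suppose that a saddle point $w^*$ exists and that $\DP$ is Lipschitz on $\X$ and on bounded subsets of $\R^n$. Let $w^0\in\Omega$, and let $\mathcal B$ be the closed ball with center $w^*$ and radius $R\ge2\norm{w^0-w^*}$. Run the relaxed PPA, or the PC method with (\ref{upper}), with $r_k=s_k=r$. For all sufficiently large $r$, the iteration is well defined, $w^k$ converges to a saddle point, and
\begin{equation}
\Delta(\tw_t,w)\le\frac{r\norm{w-w^0}^2}{\beta(t+1)},\quad\forall\,t\ge0,\ w\in\Omega\cap\mathcal B.\label{rate}
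\end{equation}
\end{theorem}
\begin{proof}
All constants below are independent of $k$, $r$ and $w\in\Omega\cap\mathcal B$. We first consider one step from a point $w^k\in\mathcal B$.

\emph{Boundedness of the step.} The function $f$ has an affine minorant, and $\Phi$ grows at most quadratically on $\X$. Hence, for some $c>0$,
\[
\Lag(x,\lambda^k)\ge\Lag(x^*,\lambda^k)-c(1+\norm{x-x^k}^2),\quad\forall\,x\in\X.
\]
For $r\ge\max\{1,4c\}$ the objective in (\ref{xstep}) is therefore coercive and has a minimizer. Comparison with $x^*$ gives $\norm{\tx^k-x^k}^2\le1+2R^2$. So $J_k$ is bounded by a constant, and $\tw^k$ and $w^{k+1}$ lie in a fixed ball $\mathcal B'\supset\mathcal B$.

\emph{Descent.} For $u=(y,\mu)\in\mathcal B'$ define
\[
V_w(u)=r\norm{u-w}^2+2\theta\big[\beta\mu_-^TB(x,y)-(\mu-\lambda)^T(\Phi(y)-\Phi(x))\big].
\]
The bracket is $O(\norm{u-w}^2)$, so for large $r$
\begin{equation}
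\tfrac r2\norm{u-w}^2\le V_w(u)\le2r\norm{u-w}^2.\label{equiv}
\end{equation}
We claim that, for large $r$,
\begin{equation}
2\beta\Delta(\tw^k,w)+\norm{d^k}^2\le V_w(w^k)-V_w(w^{k+1}).\label{descent}
\end{equation}
For (\ref{upper}) we have $V_w(u)=\norm{u-w}_{\Sigma_k}^2$, and the claim follows from Lemma \ref{lem2} and (\ref{perturb}).

For the relaxed PPA, put $b=B(x,\tx^k)\ge0$. Since $\Phi(y)-\Phi(x)=J_k(y-x)+B(y,\tx^k)-b$, we have
\begin{align*}
V_w(u)&=\norm{u-w}_{\Sigma_k}^2+2(\mu-\lambda+\beta\mu_-)^Tb+e(u),\\
e(u)&=2\beta\mu_-^T[B(x,y)-b]-2(\mu-\lambda)^TB(y,\tx^k).
\end{align*}
Here $\norm{\mu_-}\le\norm{\mu-\tl^k}$ because $\tl^k\ge0$. Also $B(x,y)-b=O(\norm{y-\tx^k})$ and $B(y,\tx^k)=O(\norm{y-\tx^k}^2)$. Thus $|e(u)|\le C\norm{u-\tw^k}^2$, which is at most $C\norm{d^k}^2$ at $u=w^k$ and at $u=w^{k+1}$. Lemma \ref{lem2} and $\lambda^k-\lambda^{k+1}=\beta(\lambda^k-\tl^k)$ now give
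\[
V_w(w^k)-V_w(w^{k+1})\ge2\beta\Delta(\tw^k,w)+2\beta(\lambda^k_+-\lambda^{k+1}_-)^Tb+\beta\norm{d^k}_{G_k}^2-2C\norm{d^k}^2.
\]
If $\beta\le1$, all multipliers are nonnegative. If $\beta>1$, then $-\lambda^{k+1}\le(\beta-1)\lambda^k\le\lambda^k_+$. In both cases $\lambda_-^{k+1}\le\lambda_+^k$, and (\ref{descent}) follows from (\ref{perturb}).

\emph{Rate.} If $w^0,\dots,w^k\in\mathcal B$, then (\ref{descent}) with $w=w^*$ gives $V_{w^*}(w^{k+1})\le V_{w^*}(w^0)$. By (\ref{equiv}), $\norm{w^{k+1}-w^*}\le2\norm{w^0-w^*}\le R$. So all iterates lie in $\mathcal B$, by induction. Summing (\ref{descent}) and using convexity and (\ref{equiv}) proves (\ref{rate}).

\emph{Convergence.} Summing (\ref{descent}) with $w=w^*$ shows that $d^k\to0$. A cluster point $\bar w$ of $\{w^k\}$ is then a cluster point of $\{\tw^k\}$, and so lies in $\Omega\cap\mathcal B$. Since $Q_k$ is bounded, (\ref{predict}) gives $\Delta(\bar w,w)\le0$ for all $w\in\Omega$. Thus $\bar w$ is a saddle point. By (\ref{descent}) and (\ref{equiv}), $V_{\bar w}(w^k)$ is nonincreasing and tends to zero along a subsequence. Hence $w^k\to\bar w$.
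\end{proof}

\begin{remark}\label{rem3}
The last paragraph is the usual Fej\'er argument; see \cite{CV} for varying norms. With $\norm{w^k-w}_{\Sigma_k}^2$ in place of $V_w(w^k)$, it also proves convergence in the setting of Section \ref{sec3}. For this, suppose that a saddle point exists, that (\ref{condition}) holds for all $t$, that $Q_k$ is bounded, and that $\Sigma_k,G_k\succeq\varepsilon I$ for some $\varepsilon>0$.
\end{remark}

\section{Conclusion}\label{sec5}
The contraction inequalities and the ergodic bounds of the relaxed PPA and the PC method all follow from Lemma \ref{lem2}, which is the sum of two optimality conditions and the expansion of one square. The same lemma gives an $O(1/t)$ rate with fixed parameters. That complementary result has a threshold for $r$ that depends on a solution, and it covers neither the correction (\ref{lower}) nor the adaptive parameter rule used in the experiments of \cite{WG}.

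\end{document}
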